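# Closed-form limit and risk of steepest descent for overparameterized linear regression under $\ell_p$ geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

For noisy sparse regression with isotropic Gaussian features and many more parameters than samples, we determine which interpolator $\ell_p$ steepest descent selects, for every $p\in(1,2)$. Gunasekar et al. (2018) observed that under squared loss this limit need not have minimum norm, and left its characterization open even for infinitesimal steps. We follow a *dual ray* that moves with the residual, and obtain (i) a closed-form limit point and (ii) its excess risk, with the exact leading constant for vanishing steps. For $p<3/2$, once the signal is learnable, the constant is the same for all sufficiently small fixed steps. The limit can have asymptotically minimal $\ell_p$ norm and still generalize *polynomially better* than the minimum-norm interpolator. For $p=4/3$, $d=n^{3/2}$ and a single spike, its risk is $(3\pi/2+5/3+o(1))\sigma^2n^{-1/2}$. No interpolator has a better order, whereas the minimum-norm interpolator has risk at least of order $n^{-1/3}$.

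## 1 Introduction

A common way to study a training algorithm is to identify a norm that it implicitly minimizes, and then to analyze the minimizer. This works for gradient descent on least squares. It also works for steepest descent in any norm on separable data with exponential loss.

For steepest descent under squared loss, the first step fails. Gunasekar et al. (2018, Example 3) gave an $\ell_{4/3}$ instance whose limit depends on the step size and is not the minimum-norm solution. They reported that they could find no useful characterization, even as the step tends to zero. Which interpolator does the algorithm find, and does minimum-norm theory predict its risk?

We settle both questions for $\ell_p$ norms, $1<p<2$, in the Gaussian sparse model. Our starting point is the dual-ray analysis of Zhang and Louis (2025). They restrict the dual of the minimum-$\ell_p$ problem to the ray through the labels, and split the correlations into a signal *spike* and a *bulk* of null coordinates. A steepest descent step is, up to scale, the primal image of such a ray through the current residual. We show that the bulk acts on this residual almost as a scalar damping. Removing the damping leaves spike dynamics that can be solved explicitly.

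*Our contributions:*

1. **A closed-form limit point.** We describe the limit both on and off the support, with an error small compared with its distance from the target.
2. **Sharp risk, with a threshold at $p=3/2$.** Beyond an elbow $n_\star$, the squared bias has order $n_\star/n$ for $p<3/2$, and $(n_\star/n)^{(2-p)/(p-1)}$ for $p>3/2$.
3. **Separation from minimum-norm interpolation.** The corresponding term for the minimum-norm interpolator is at least $(n_\star/n)^{2-p}$, which is larger for every $p\in(1,2)$.

**Implications for practice.** Finding that an optimizer nearly minimizes a norm does not justify replacing it by the minimizer in a risk calculation. Here the ratio of norms tends to one while the ratio of risks tends to zero.

## 2 Related work

Our subject is the output of an algorithm, whereas the closest risk results concern solutions of convex programs. We know of no earlier limit formula or sharp risk for non-Euclidean $\ell_p$ steepest descent run to interpolation.

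**Implicit bias of steepest descent.** Gunasekar et al. (2018) characterized mirror descent under squared loss and steepest descent under exponential loss. Ghane et al. (2026) study related dual-space preconditioned updates in overparameterized models. Lai et al. (2026) use high-dimensional data to describe an otherwise intractable implicit bias in ReLU regression, which is close to our approach in spirit.

**Minimum-$\ell_p$ interpolators.** Donhauser et al. (2022) obtained the order $d^{2p-2}/n^p+n/d$ for a single spike. Our lower bound for the minimum-norm solution agrees with theirs in that case. Wang et al. (2022) treated $p=1$. More general norms and designs are studied by Kur and Bizeul (2026), Barzilai and Shamir (2026), and Adamczak et al. (2026). Muthukumar et al. (2020) identified the floor $\sigma^2n/d$ shared by all interpolators.

**Proof techniques.** The dual ray, the spike/bulk split and the elbow come from Zhang and Louis (2025). We use their idea and prove the estimates we need separately. We also use leave-one-out trajectories, as in Ma et al. (2020), and stability through nonexpansive gradient steps, as in Hardt et al. (2016).

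## 3 The interpolator selected by $\ell_p$ steepest descent

**Data and settings.** Fix $p\in(1,2)$, $\sigma>0$ and $c_0\in(0,1)$, and put $q=p/(p-1)$. Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries and columns $x_j$. Let $Y=Xw^\star+\xi$, with $\xi\sim\mathcal N(0,\sigma^2I_n)$ independent of $X$. The target has support $S$ of size $s$, and

$$n^{1+c_0}\le d\le n^{1/c_0},\qquad 1\le s\le n^{1-c_0},\qquad c_0\le\sqrt s\,|w_i^\star|\le1/c_0\quad(i\in S).$$

The excess risk of $w$ is $\|w-w^\star\|_2^2$. "W.h.p." means with probability tending to one as $n\to\infty$. Write $m_t=\mathbb E|Z|^t$ for $Z\sim\mathcal N(0,1)$, apply $\varphi(z)=\operatorname{sgn}(z)|z|^{q-1}$ coordinatewise, and define

$$\kappa=(d-s)\,m_q\,n^{-q/2},\qquad n_\star=s\Big(\frac{m_q(d-s)}n\Big)^{2/(q-2)}.$$

Steepest descent on $L(w)=\|Y-Xw\|_2^2/(2n)$ starts at $w_0=0$ and iterates

$$w_{k+1}=w_k+\eta_n\arg\min_z\Big\{\langle\nabla L(w_k),z\rangle+\tfrac12\|z\|_p^2\Big\},\qquad \eta_n=\frac{\eta}{1+\kappa^{2/q}}.$$

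The denominator accounts for the $\ell_p$ smoothness of $L$, and is bounded when $n\gtrsim n_\star$.

### 3.1 Main theorem

Define a deterministic curve $h(u)\in\mathbb R^S$, a clock $V$, and a bias vector $\beta$ by

$$h_i(u)=\frac{w_i^\star}{\big(1+(q-2)|w_i^\star|^{q-2}u\big)^{1/(q-2)}},\qquad V(u)=\kappa\int_0^u\big(\sigma^2+\|h(x)\|_2^2\big)^{\frac{q-2}2}dx,\qquad \beta=\int_0^\infty h\,e^{-V}dV.$$

The predicted limit and risk are

$$\bar w_S=w_S^\star-\beta,\qquad \bar w_j=\frac{\|\xi\|_2}{(d-s)m_q}\,\varphi\Big(\frac{\langle x_j,\xi\rangle}{\|\xi\|_2}\Big)\ \ (j\notin S),\qquad R=\underbrace{\|\beta\|_2^2}_{\text{spike}}+\underbrace{\frac{m_{2q-2}}{m_q^2}\,\frac{\sigma^2n}d}_{\text{bulk}}.$$

**Theorem 3.1 (Limit and risk of steepest descent).** *There are $\eta_0,C>0$, depending only on $(p,\sigma,c_0)$, such that the following holds for every deterministic $\eta=\eta(n)\in(0,\eta_0]$. W.h.p. the iterates converge to an interpolator $\widehat w$ with*

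$$\|\widehat w-\bar w\|_2\le C\eta\|\beta\|_2+o(\sqrt R),\qquad \|\widehat w-w^\star\|_2^2=\big(1+O(\eta)+o(1)\big)R\asymp R. \tag{1}$$

**Bulk-dominated ($n\lesssim n_\star$):** $\|\beta\|_2\asymp1$.

**Spike-dominated ($n\gg n_\star$):**

$$\|\beta\|_2^2\asymp\begin{cases}n_\star/n,&p<3/2,\\ (n_\star/n)\log^2(n/n_\star),&p=3/2,\\ (n_\star/n)^{q-2},&p>3/2.\end{cases} \tag{2}$$

*If $n\gg n_\star$ and $p<3/2$, the terms involving $\eta$ can be deleted from (1), and uniformly in $i\in S$,*

$$\beta_i=(1+o(1))\operatorname{sgn}(w_i^\star)\,\sigma\,\Gamma\Big(\frac{q-3}{q-2}\Big)\Big(\frac\kappa{q-2}\Big)^{1/(q-2)}. \tag{3}$$

**Remark 3.2 (Dual viewpoint).** The minimum-norm interpolator is $\varphi(X^\top\lambda)$ for one dual vector $\lambda$. Steepest descent outputs a sum of such vectors, one for each residual ray.

*Proof sketch.* The residual performs Euclidean gradient descent on a squared dual norm, so its update is nonexpansive. Deleting a null column therefore barely changes the trajectory, and the residual stays nearly uncorrelated with each null column. On such directions the bulk gradient is close to its mean, which is radial. After the radial decay is divided out, the noise component is almost frozen and the spike follows $h'=-\varphi(h)$. The bulk fits a fraction $e^{-V}dV$ of this rescaled residual at time $u$. The signal it absorbs in total is $\beta$. Appendix A gives the full proof.

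## 4 Corollaries for canonical comparisons

Let $w^{\rm mn}$ be the minimum-$\ell_p$ interpolator.

### 4.1 Same norm, different risk

**Corollary 4.1.** *Let $t=(n_\star/n)^{1-p/2}$, and suppose $n^{a}\sqrt{n/d}\le t\le n^{-a}$ for a fixed $a>0$. Then, for some $a'>0$, w.h.p.*

$$\frac{\|\widehat w\|_p}{\|w^{\rm mn}\|_p}=1+o(1),\qquad \|w^{\rm mn}-w^\star\|_2^2\gtrsim t^2,\qquad \frac{\|\widehat w-w^\star\|_2^2}{\|w^{\rm mn}-w^\star\|_2^2}\le n^{-a'}.$$

**Interpretation.** The hypothesis says, with polynomial margins, that $n$ is past the elbow and that $t^2$ exceeds the floor $n/d$. Such regimes exist for every $p\in(1,2)$.

### 4.2 Single spike

**Corollary 4.2.** *Let $w^\star=e_1$, $p<3/2$ and $d\lesssim n^{2/p}$. W.h.p., $\widehat w$ has risk of order $n/d$, the smallest order of any interpolator. If also $d\ge n^{(p+1)/(2p-1)+a}$ for a fixed $a>0$, then $w^{\rm mn}$ misses this order by a power of $n$. For $p=4/3$ and $d=\lfloor n^{3/2}\rfloor$,*

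$$\|\widehat w-w^\star\|_2^2=\Big(\frac{3\pi}2+\frac53+o(1)\Big)\frac{\sigma^2}{\sqrt n},\qquad \|w^{\rm mn}-w^\star\|_2^2\gtrsim n^{-1/3}.$$

**Interpretation.** The last case uses the norm from the example of Gunasekar et al. Here the failure to minimize it is what makes the algorithm an order-optimal interpolator.

## 5 Conclusion and discussion

In the Gaussian sparse model, the limit of $\ell_p$ steepest descent has a closed form, and its risk follows a different law from that of the minimum-norm interpolator.

**Intuition behind the separation.** The minimum-norm solution must produce the whole signal coefficient from one dual vector. That vector tilts toward the signal, so the bulk absorbs part of it. Steepest descent builds the signal coefficients first, and fits the noise later with residuals that are much less tilted.

**The threshold $p=3/2$.** The unfitted signal decays like $u^{-1/(q-2)}$. For $p>3/2$ this is integrable, and the bias arises early. For $p<3/2$ it arises late, when the signal's magnitude and the step size have been forgotten.

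**Scope and limitations.** The results are asymptotic. They assume isotropic Gaussian features, fixed $p$, and nonzero coefficients of comparable size. At a fixed step size and outside the regime of (3), the leading constant is determined only up to $1+O(\eta)$. We do not characterize the limit for arbitrary data or norms.

*Future directions:* Schatten norms, correlated features, and exponents $p$ that approach one as $n$ grows.

## Appendix A. Steepest descent with $s$-sparse ground truth

Constants depend only on $(p,\sigma,c_0)$, and $n$ is large. Unlabelled norms are Euclidean or operator norms. We write $x\prec y$ for $x\le(\log n)^Cy$, and $O_\prec(y)$ for a quantity whose norm is $\prec y$. Set

$$A=X/\sqrt n,\qquad r_k=(Y-Xw_k)/\sqrt n,\qquad \rho_k=\|r_k\|,\qquad \Sigma=A_S^\top A_S,$$

$$\delta=\sqrt{n/d},\qquad \alpha=\sqrt{s/n},\qquad \iota=\alpha+\delta^{3/2},\qquad T=s^{(q-2)/2},\qquad \varepsilon=\kappa T=(n_\star/n)^{(q-2)/2}.$$

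Both $\alpha$ and $\delta$ are at most $n^{-c_0/2}$. Let $\Pi$ project onto the range of $A_S$, and put $\xi'=\xi/\sqrt n$ and $\xi_\perp=(I-\Pi)\xi'$. Let $P$ project onto the span $U$ of $\xi$ and the columns of $A_S$. The space $U$ is independent of the null columns.

Call $v\in\mathbb R^n$ **flat** if $|\langle x_j,v\rangle|\le M\|v\|$ for all $j\notin S$, where $M=\log n$.

### A.1 Key lemmas and proof outline

**Roadmap.** Lemma A.1 evaluates $\beta$. Lemma A.2 approximates the bulk on flat directions, and Lemmas A.3–A.4 show that the residual is flat until it is negligible. Lemma A.5 removes the bulk, and Lemma A.6 solves the remaining dynamics.

**Global event.** We use the Gaussian comparison bounds (Gordon, 1988; Vershynin, 2018). Let $\mathcal T$ be a subset of the Euclidean unit ball, with Gaussian width $\mathsf w$. With probability at least $1-e^{-x^2/2}$,

$$\sup_{z\in\mathcal T}\|Xz\|\le\sqrt n+\mathsf w+x.$$

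If $\mathcal T$ lies in the unit sphere, then $\inf_{z\in\mathcal T}\|Xz\|\ge\sqrt{n-1}-\mathsf w-x$ with the same probability. The unit $\ell_p$ ball has width at most $(dm_q)^{1/q}=(1+o(1))\kappa^{1/q}\sqrt n$. Thus w.h.p.:

- **(E1)** $\max_j\|x_j\|\le2\sqrt n$, $\|X\|\le(1+o(1))\sqrt d$, and $\|A\|_{p\to2}=\|A^\top\|_{2\to q}\le\Lambda:=2(1+\kappa^{1/q})$.
- **(E2)** $\|z\|\le2\|Az\|+8\kappa^{1/q}\|z\|_p$ for all $z\in\mathbb R^d$.
- **(E3)** $\|\Sigma-I\|+\|\Pi\xi'\|\prec\alpha$ and $\|\xi'\|=\sigma+o(1)$. In particular $\rho_0\asymp1$.
- **(E4)** $\xi'$ and $\xi_\perp$ are flat, $\|\bar w_{S^c}\|^2=(1+o(1))\sigma^2\delta^2m_{2q-2}/m_q^2$, and $\|\bar w_{S^c}\|_p=(1+o(1))\sigma\kappa^{-1/q}$.

For (E2), apply the lower bound to the unit vectors with $\|z\|_p\le\kappa^{-1/q}/8$. The noise bounds in (E3) are chi-square estimates. For (E4), condition on $(X_S,\xi)$ and use Gaussian tails and the law of large numbers.

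We work on this event, intersected with the events of Lemmas A.2 and A.4.

#### A.1.1 Size of the bias

**Lemma A.1.** *The estimates for $\beta$ in Theorem 3.1 hold. Also $|\beta_i|\asymp\|\beta\|/\sqrt s$, and $O_\prec(\iota)=o(\sqrt R)$.*

*Proof.* We have

$$|h_i(u)|^{2-q}=|w_i^\star|^{2-q}+(q-2)u\asymp T+u,\qquad V'\asymp\kappa. \tag{4}$$

So the coordinates of $h$, and hence of $\beta$, are comparable. Substituting $u=Tx$ bounds $\|\beta\|$ above and below by constant multiples of

$$\varepsilon\int_0^\infty(1+x)^{-1/(q-2)}e^{-c\varepsilon x}\,dx,$$

with two constants $c$. This has order one if $\varepsilon\gtrsim1$. For $\varepsilon\le1/2$ it has order $\varepsilon^{1/(q-2)}$, $\varepsilon\log(1/\varepsilon)$ or $\varepsilon$, according as $q>3$, $q=3$ or $q<3$. This proves (2).

In every case $\|\beta\|^2\gtrsim\min(1,n_\star/n)$. Both $n/s$ and $n_\star/s$ grow polynomially, so $\alpha\le n^{-c}\|\beta\|$. Since $\delta\lesssim\sqrt R$, the claim about $\iota$ follows.

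For (3), substitute $x=\kappa\sigma^{q-2}u$ and let $\varepsilon\to0$. For fixed $x>0$ we have $u/T\to\infty$. Hence $V\to x$, $dV/dx\to1$, and

$$|h_i|=(1+o(1))\,\sigma\big(\kappa/((q-2)x)\big)^{1/(q-2)}.$$

After division by $\kappa^{1/(q-2)}$, the integrand is at most $Cx^{-1/(q-2)}e^{-x}$. This is integrable for $q>3$, so dominated convergence gives (3). ∎

#### A.1.2 Bulk control on flat directions

Define the deviation of the bulk gradient from its mean,

$$D(v)=A_{S^c}\varphi(A_{S^c}^\top v)-\kappa\|v\|^{q-2}v.$$

When $\kappa\to0$, it is not small relative to the mean in every direction, because a null column acts as a spike for itself. This is why flatness is needed.

**Lemma A.2.** *W.h.p., every nonzero flat $v$ satisfies*

$$\|D(v)\|\prec\kappa\delta\|v\|^{q-1},\qquad \|PD(v)\|\prec\kappa\delta\|v\|^{q-1}\Big(\alpha+\frac{\|v-Pv\|}{\|v\|}\Big). \tag{5}$$

*Every $v\in\mathbb R^n$ satisfies $\|A_{S^c}^\top v\|_q^q\ge\kappa\|v\|^q/2$, even after any one column is deleted.*

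*Proof.* Let $\psi(z)=\operatorname{sgn}(z)\min(|z|,M)^{q-1}$, and put

$$Q(z,v)=\frac1{d-s}\sum_{j\notin S}\Big(\langle x_j,z\rangle\psi(\langle x_j,v\rangle)-\mathbb E\,\langle x_j,z\rangle\psi(\langle x_j,v\rangle)\Big).$$

Fix $z,v,v'$ in the unit ball. The summands of $Q(z,v)-Q(z,v')$ are independent, with sub-exponential norm at most $CM^{q-2}\|v-v'\|$. For $x\le d-s$, Bernstein's inequality bounds this difference by $CM^{q-2}\|v-v'\|\sqrt{x/d}$, except with probability $2e^{-x}$.

Let $E$ be $\mathbb R^n$ or, conditionally on $(X_S,\xi)$, the space $U$. Take $x=C\dim(E)\log n$ and a union bound over triples from a $d^{-3}$-net of the unit ball of $E$. By (E1), $Q$ is Lipschitz in each argument on that ball, with constant $\prec n$. Thus w.h.p., for all $z,v,v'$ in the unit ball of $E$,

$$|Q(z,v)-Q(z,v')|\prec\sqrt{\dim(E)/d}\,\|v-v'\|+1/d. \tag{6}$$

Note that $Q(z,0)=0$. For unit $v$, the expectation in $Q$ equals $\langle z,v\rangle(m_q+O(1/d))$. If $v$ is also flat, the truncation is inactive, and

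$$\langle z,D(v)\rangle=\frac\kappa{m_q}\big(Q(z,v)+O(1/d)\big).$$

The first bound in (5) follows from (6) with $v'=0$. For the second, take $z\in U$. Apply (6) to $Q(z,Pv)$ with $E=U$, and to $Q(z,v)-Q(z,Pv)$ with $E=\mathbb R^n$.

Finally, $|z|^q\ge z\psi(z)$, so every unit $v$ satisfies

$$\|A_{S^c}^\top v\|_q^q\ge n^{-q/2}\sum_{j\notin S}\langle x_j,v\rangle\psi(\langle x_j,v\rangle)=\kappa\Big(1+\frac{Q(v,v)}{m_q}+O(1/d)\Big), \tag{7}$$

with equality for flat $v$. Here $|Q(v,v)|\prec\delta$. Each term of the sum is at most $2\sqrt nM^{q-1}=o(d)$, so deleting one leaves at least $\kappa/2$. ∎

#### A.1.3 Controls along the moving ray

Put $N(r)=\|A^\top r\|_q$, $H=N^2/2$ and $N_k=N(r_k)$. The iteration reads

$$w_{k+1}-w_k=\eta_nN_k^{2-q}\varphi(A^\top r_k),\qquad r_{k+1}=r_k-\eta_n\nabla H(r_k).$$

By (E1) and Lemma A.2,

$$(\kappa/2)^{1/q}\|r\|\le N(r)\le\Lambda\|r\|,\qquad \|\nabla H(r)\|\le\Lambda N(r). \tag{8}$$

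Require $\eta_0\le1/(8(q-1))$, so that $\eta_n(q-1)\Lambda^2\le1$. In particular $r_k\ne0$ for all $k$.

**Lemma A.3.** *The map $I-\eta_n\nabla H$ is nonexpansive, and*

$$\eta_nN_k^2/\rho_k\le2(\rho_k-\rho_{k+1}). \tag{9}$$

*The same holds with one null column deleted. The iterates converge to an interpolator $\widehat w$, with $\|\widehat w-w_k\|\le C\rho_k$.*

*Proof.* We use two standard facts. The gradient of $\frac12\|\cdot\|_q^2$ is $(q-1)$-Lipschitz from $\ell_q$ to $\ell_p$. A gradient step of size at most $2/L'$ on a convex $L'$-smooth function is nonexpansive. Together they give the first claim, with $L'=(q-1)\Lambda^2$.

Since $\langle r,\nabla H(r)\rangle=N(r)^2$, (8) gives $\rho_{k+1}^2\le\rho_k^2-\eta_nN_k^2$. This proves (9) and geometric decay of $\rho_k$. Only (8) was used, and (8) survives the deletion of a null column.

Next,

$$\|w_{k+1}-w_k\|_p=\eta_nN_k\le2(2/\kappa)^{1/q}(\rho_k-\rho_{k+1}).$$

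So the limit exists and $\|\widehat w-w_k\|_p\lesssim\kappa^{-1/q}\rho_k$. Now apply (E2), using $A(\widehat w-w_k)=r_k$. ∎

Let $K$ be the first index with $\rho_K<\delta^{3/2}$.

**Lemma A.4.** *W.h.p., $r_k$ is flat for all $k<K$.*

*Proof.* For $j\notin S$, let $N^j,H^j,r_k^j$ refer to the run with column $j$ deleted. This run starts at $r_0$ and is independent of $x_j$. So is the event that $\rho_0\le C$ and $N^j$ satisfies (8).

On that event, (8) and (9) bound the length of the residual path by $C\Lambda\kappa^{-1/q}\lesssim\sqrt n$. Hence some $n^C$ of the iterates form a $d^{-2}$-net of all of them. Except with probability $2n^Ce^{-M^2/32}=o(1/d)$, each net point $r$ has $|\langle x_j,r\rangle|\le M\|r\|/4$. By a union bound over $j$ and (E1), w.h.p.

$$|\langle x_j,r_k^j\rangle|\le\tfrac M2\|r_k^j\|\qquad\text{whenever }j\notin S\text{ and }\|r_k^j\|\ge\delta^{3/2}/2. \tag{10}$$

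Take such a point $r=r_k^j$. Put $a_j=x_j/\sqrt n$ and $z=\langle a_j,r\rangle$, so that $N^q=(N^j)^q+|z|^q$. At $r$,

$$\nabla H-\nabla H^j=N^{2-q}\varphi(z)a_j+\big((N^j/N)^{q-2}-1\big)\nabla H^j.$$

We have $1-(N^j/N)^{q-2}\le(|z|/N^j)^q$ and $|z|\le M\|r\|/\sqrt n$. With (8), this gives

$$\|\nabla H-\nabla H^j\|\le2(N^j)^{2-q}|z|^{q-1}+\Lambda(N^j)^{1-q}|z|^q\prec\frac{(N^j)^2}{\|r\|}\cdot\frac{\sqrt n+\Lambda\kappa^{-1/q}}d.$$

Now induct on $k<K$, assuming $\|r_l^j\|\ge\delta^{3/2}/2$ for $l<k$. Nonexpansiveness, together with (9) for the deleted run, yields

$$\|r_k-r_k^j\|\le\sum_{l<k}\eta_n\|(\nabla H-\nabla H^j)(r_l^j)\|\prec\frac{\rho_0\sqrt n}d\lesssim\frac{\delta^2}{\sqrt n}.$$

This is $o(\delta^{3/2}/\sqrt n)$, uniformly in $j$ and $k$. Since $\rho_k\ge\delta^{3/2}$, the induction continues. Finally, (10) gives $|\langle x_j,r_k\rangle|\le\frac M2\|r_k^j\|+o(\delta^{3/2})\le M\rho_k$. ∎

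#### A.1.4 Removing the bulk

Define

$$\gamma_k=\eta_nN_k^{2-q},\qquad \lambda_k=\kappa\gamma_k\rho_k^{q-2},\qquad \pi_k=\prod_{l<k}(1-\lambda_l),\qquad \mu_k=\pi_k-\pi_{k+1}.$$

By (8) and (9),

$$\lambda_k\le2\eta\min(1,\kappa^{2/q})\le\tfrac14,\qquad \lambda_k\le2\eta_nN_k^2/\rho_k^2\le4\log(\rho_k/\rho_{k+1}). \tag{11}$$

Hence $\sum_{k<K}\lambda_k\le1+4\log(\rho_0/\delta^{3/2})\lesssim\log n$. Rescale by

$$v_k=r_k/\pi_k,\qquad g_k=A_S^\top v_k,\qquad \tau_k=\gamma_k\pi_k^{q-2}/(1-\lambda_k).$$

Homogeneity of $\varphi$ and $D$ gives

$$v_{k+1}=v_k-\tau_k\big(A_S\varphi(g_k)+D(v_k)\big),\qquad w_{k+1}-w_k=\pi_{k+1}\tau_k\varphi(A^\top v_k), \tag{12}$$

$$\kappa\tau_k\|v_k\|^{q-2}=\frac{\lambda_k}{1-\lambda_k},\qquad \tau_k\|g_k\|_\infty^{q-2}\le2\eta. \tag{13}$$

The last inequality uses $\|A_S^\top r_k\|_\infty\le N_k$. Below, unlabelled sums run over $k<K$.

**Lemma A.5.** *For $k\le K$, we have $\|v_k\|\asymp1$ and $\|(I-\Pi)v_k-\xi_\perp\|\prec\delta$. Moreover,*

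$$\pi_K\lesssim\delta^{3/2},\qquad \sum\tau_k\|A_S^\top D(v_k)\|\prec\iota, \tag{14}$$

$$\widehat w_S=w_S^\star-\sum\mu_kg_k+O_\prec(\iota),\qquad \|\widehat w_{S^c}-\bar w_{S^c}\|\prec\delta\Big(\sum\mu_k\|g_k\|+\alpha+\delta^{1/2}\Big). \tag{15}$$

*Proof.* By (13) and $\|\Sigma\|\le2$,

$$\|v_k-\tau_kA_S\varphi(g_k)\|^2\le\|v_k\|^2-(2-4\eta)\tau_k\|g_k\|_q^q\le\|v_k\|^2.$$

For $k<K$, flatness, (5) and (13) give $\tau_k\|D(v_k)\|\prec\delta\lambda_k\|v_k\|$. Thus $\|v_k\|\le\rho_0e^{O_\prec(\delta)}\le C$ and $\sum\tau_k\|D(v_k)\|\prec\delta$.

Since $(I-\Pi)v_0=\xi_\perp$, projecting (12) gives $\|(I-\Pi)v_k-\xi_\perp\|\prec\delta$. Therefore $\|v_k\|\ge\sigma/2$ and $\|v_k-Pv_k\|\prec\delta$. The second bound in (5) now gives $\sum\tau_k\|PD(v_k)\|\prec\delta(\alpha+\delta)\le\iota$. With $\pi_K=\rho_K/\|v_K\|$, this proves (14).

*Spike block.* From (12),

$$g_{k+1}=g_k-\tau_k\Sigma\varphi(g_k)-\tau_kA_S^\top D(v_k). \tag{16}$$

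Summation by parts and (14) give

$$\Sigma(w_K)_S=\sum\pi_{k+1}(g_k-g_{k+1})+O_\prec(\iota)=g_0-\pi_Kg_K-\sum\mu_kg_k+O_\prec(\iota).$$

The right side is bounded. By (E3), $\Sigma^{-1}=I+O_\prec(\alpha)$ and $g_0=w_S^\star+O_\prec(\alpha)$. Lemma A.3 gives $\|\widehat w-w_K\|\lesssim\delta^{3/2}$, and the first part of (15) follows.

*Bulk block.* Put $\Phi(v)=\kappa^{-1}\|v\|^{2-q}\varphi(A_{S^c}^\top v)$. Then $\bar w_{S^c}=\Phi(\xi')$, and (12)–(13) give $(w_K)_{S^c}=\sum\mu_k\Phi(v_k)$. For bounded flat $v,v'$,

$$\kappa^{-1}\|\varphi(A_{S^c}^\top v)-\varphi(A_{S^c}^\top v')\|\prec\kappa^{-1}n^{-(q-2)/2}\|A\|\,\|v-v'\|\lesssim\delta\|v-v'\|.$$

This includes the case $v'=0$. Hence $\|\Phi(\xi')\|\prec\delta$ and $\|\Phi(v_k)-\Phi(\xi')\|\prec\delta\|v_k-\xi'\|$. Also $\|v_k-\xi'\|\le2\|g_k\|+O_\prec(\alpha+\delta)$. Sum with the weights $\mu_k$, whose total is $1-\pi_K$, and add the tail $\widehat w-w_K$. ∎

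#### A.1.5 Spike dynamics

**Lemma A.6.** *If $\eta_0$ is small enough, then*

$$\Big\|\sum\mu_kg_k-\beta\Big\|\le(C\eta+o(1))\|\beta\|+O_\prec(\iota),\qquad \sum\mu_k\|g_k\|\le C\|\beta\|+O_\prec(\iota).$$

*If $q>3$ and $\varepsilon\to0$, the term $C\eta$ can be deleted.*

*Proof.* Define the Euler scheme $f_0=w_S^\star$, $f_{k+1}=f_k-\tau_k\varphi(f_k)$. Put $u_k=\sum_{l<k}\tau_l$ and $\omega_k=\tau_k/(T+u_k)$. Let $K'$ be the first $k<K$ with $\|g_k-f_k\|>\|f_k\|/2$, or $K$ if there is none.

*Step 1: the Euler scheme follows $h$.* We show by induction on $k\le K'$ that $f_k$ has the signs of $w_S^\star$, and that $y_{k,i}=|f_{k,i}|^{2-q}$ satisfies

$$(q-2)u_k\le y_{k,i}-y_{0,i}\le2(q-2)u_k. \tag{17}$$

Suppose this holds at some $k<K'$. Then $y_{k,i}\asymp T+u_k$, so the coordinates of $f_k$ are comparable and

$$\|f_k\|_\infty\lesssim\|f_k\|/\sqrt s\le2\|g_k\|_\infty.$$

By (13), $\tau_k/y_{k,i}\asymp\omega_k\le C\eta$. For small $\eta_0$ the signs persist, and

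$$y_{k+1,i}=y_{k,i}(1-\tau_k/y_{k,i})^{2-q}\in y_{k,i}+(q-2)\tau_k\,[1,\,1+C\omega_k].$$

This closes the induction. Comparing with (4), for $k<K'$ and $u\in[u_k,u_{k+1})$,

$$f_{k,i}=(1+O(\chi_k))\,h_i(u),\qquad \chi_k:=\frac{\tau_k+\sum_{l<k}\tau_l\omega_l}{T+u_k}\le C\eta. \tag{18}$$

*Step 2: $g_k$ follows the Euler scheme.* For $k<K'$, write $\varphi(g_k)-\varphi(f_k)=J_k(g_k-f_k)$ with $J_k$ diagonal. By (13) and Step 1, we can take $0\preceq\tau_kJ_k\preceq C\eta I$. From (16),

$$g_{k+1}-f_{k+1}=(I-\tau_k\Sigma J_k)(g_k-f_k)-\tau_k(\Sigma-I)\varphi(f_k)-\tau_kA_S^\top D(v_k).$$

The matrix $I-\tau_k\Sigma J_k$ is nonexpansive for the norm $\|\Sigma^{-1/2}\cdot\|$, because $0\preceq\tau_k\Sigma^{1/2}J_k\Sigma^{1/2}\preceq I$. Comparability and monotonicity of the coordinates give

$$\sum_{k<K'}\tau_k\|\varphi(f_k)\|\lesssim s^{-1/2}\sum_{k<K'}\|f_k-f_{k+1}\|_1\le s^{-1/2}\|w^\star\|_1\lesssim1.$$

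With (E3) and (14), this yields $\|g_k-f_k\|\prec\iota$ for $k\le K'$.

If $K'<K$, its definition forces $\|f_{K'}\|+\|g_{K'}\|\prec\iota$. Restarting the same recursion with $f\equiv0$ gives $\|g_k\|\prec\iota$ for $K'\le k\le K$. By (4) and (17), also $\|h(u)\|\prec\iota$ for $u\ge u_{K'}$.

*Step 3: the weights.* On $[0,u_{K'}]$, let $W$ interpolate linearly between the values $W(u_k)=-\log\pi_k$, and set $\tilde h=f_k$ on $[u_k,u_{k+1})$. Beyond $u_{K'}$, continue $W$ with $W'=V'$ and set $\tilde h=h$.

The range $u\ge u_{K'}$ contributes $O_\prec(\iota)$ to $\int\|\tilde h\|e^{-W}dW$. This follows from Step 2 if $K'<K$, and from (14) if $K'=K$. Hence

$$\sum\mu_kg_k=\int_0^\infty\tilde h\,e^{-W}dW+O_\prec(\iota), \tag{19}$$

and the same identity holds with $\|g_k\|$ and $\|\tilde h\|$.

For $k<K'$, Lemma A.5 and Step 2 give $\|v_k\|^2=\sigma^2+\|f_k\|^2+o(1)$. By (13) and (18), on $(u_k,u_{k+1})$,

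$$W'=\frac{-\log(1-\lambda_k)}{\tau_k}=\big(1+O(\chi_k+\lambda_k)+o(1)\big)V'. \tag{20}$$

Thus $W=(1+O(\eta)+o(1))V$ uniformly. By concavity, $1-e^{-W}$ and $1-e^{-V}$ satisfy the same relation. Since $h'=-\varphi(h)$, integration by parts gives

$$\int_0^\infty h_i\,e^{-W}dW=\int_0^\infty\varphi(h_i)(1-e^{-W})\,du=(1+O(\eta)+o(1))\beta_i. \tag{21}$$

Equations (18), (19) and (21), with $\|h\|\asymp\sqrt s\,|h_i|$, prove both bounds.

*Step 4: the step size is forgotten.* Suppose $q>3$ and $\varepsilon\to0$. Then $\theta:=\kappa^{1/q}\to0$, since $T\ge1$. By (11) and (13), $\lambda_k\lesssim\theta^2$ and $\tau_k\lesssim\theta^2/\kappa$. Also $\sum_{l<k}\omega_l\lesssim\log(1+u_k/T)$ for $k\le K'$.

If $k<K'$ and $[u_k,u_{k+1})$ meets $[\theta/\kappa,\infty)$, then $u_k\ge\theta/(2\kappa)$, and so $\chi_k\lesssim\theta\log(1/\kappa)=o(1)$. Therefore $\tilde h_i=(1+o(1))h_i$ and $W'=(1+o(1))V'$ on $[\theta/\kappa,\infty)$.

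On $[0,\theta/\kappa]$, both clocks are $O(\theta)$. Under either clock, this interval contributes to coordinate $i$ at most

$$C\kappa\int_0^{\theta/\kappa}u^{-1/(q-2)}du\lesssim\theta^{\frac{q-3}{q-2}}\kappa^{\frac1{q-2}}=o(|\beta_i|).$$

Replace $W$ by the clock that equals $V$ on $[0,\theta/\kappa]$ and has derivative $W'$ afterwards. On $[\theta/\kappa,\infty)$ this multiplies $e^{-W}dW$ by $1+O(\theta)$. The new clock is $(1+o(1))V$ uniformly, so (21) holds for it without $O(\eta)$. Substituting into (19) proves the last claim. ∎

### A.2 Proof of Theorem 3.1

Lemma A.3 gives convergence, and Lemma A.1 gives the estimates for $\beta$. Insert Lemma A.6 into (15) and use $O_\prec(\iota)=o(\sqrt R)$:

$$\|\widehat w_S-\bar w_S\|\le C\eta\|\beta\|+o(\sqrt R),\qquad \|\widehat w_{S^c}-\bar w_{S^c}\|\prec\delta\big(\|\beta\|+\alpha+\delta^{1/2}\big). \tag{22}$$

The second error is $o(\|\beta\|+\delta)=o(\sqrt R)$, because $\alpha$ and $\delta$ are polynomially small. This proves the first part of (1).

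By (E4), $\|\bar w-w^\star\|^2=(1+o(1))R$. The triangle inequality then gives the risk formula. Choosing $C\eta_0\le1/2$ makes the risk of order $R$. The last claim of Lemma A.6 removes $\eta$ when $p<3/2$ and $n\gg n_\star$. ∎

### A.3 Proofs of the two corollaries

**Proof of Corollary 4.1.** We have $t=\varepsilon^{p-1}$ and $\|w^\star\|_p^p\asymp s^{1-p/2}=t\kappa^{1-p}$. Since $t\ge\sqrt{n_\star/n}$, both $\alpha/t$ and $\delta/t$ are polynomially small.

*Cost of fitting the noise.* Every interpolator $w$ satisfies $\langle A_{S^c}^\top\xi_\perp,w_{S^c}\rangle=\|\xi_\perp\|^2$. The vector $\xi_\perp$ is flat and lies in $U$. Hölder's inequality, (6) and (7) give the dual-ray bound

$$\|w_{S^c}\|_p\ge\kappa^{-1/q}\|\xi_\perp\|\big(1-O_\prec(\alpha\delta)\big). \tag{23}$$

Conversely, let $v\in U$ and $z\in\mathbb R^n$ be unit vectors, and put $x=\|z-v\|$. By (6) and linearity of $Q$ in its first argument, $|Q(z,z)|\prec\delta(\alpha+x)$. Also $\langle v,z\rangle=1-x^2/2$. Norm duality and (7), maximized over $x$, give

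$$\min\{\|w\|_p:A_{S^c}w=v\}=\max_{\|z\|=1}\frac{\langle v,z\rangle}{\|A_{S^c}^\top z\|_q}\le\kappa^{-1/q}\big(1+O_\prec(\alpha^2+\delta^2)\big). \tag{24}$$

*Risk of $w^{\rm mn}$.* For a small constant $b>0$, consider the interpolator that equals $(1-bt)w_S^\star$ on $S$ and has least $\ell_p$ norm off $S$. Its bulk fits the vector $btA_Sw_S^\star+\xi'\in U$, whose squared norm is at most $\|\xi_\perp\|^2+Cb^2t^2+O_\prec(\alpha^2)$.

Compare its $p$-th power norm with that of $w^{\rm mn}$, using (23) and (24):

$$\|w_S^{\rm mn}\|_p^p\le(1-bt)\|w^\star\|_p^p+C\kappa^{1-p}(b^2+o(1))t^2\le(1-bt/2)\|w^\star\|_p^p.$$

The last step holds for small $b$, because $\kappa^{1-p}t\asymp\|w^\star\|_p^p$. It follows that

$$\|w^{\rm mn}-w^\star\|\ge s^{1/2-1/p}\|w_S^{\rm mn}-w_S^\star\|_p\gtrsim t.$$

Each exponent in (2) exceeds $2-p$, and $n_\star/n$ is polynomially small. So $R/t^2$ is polynomially small, which proves the bound on the risk ratio.

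*Ratio of norms.* Since $\|\beta\|$ is polynomially small, (22) gives $\|\widehat w_{S^c}-\bar w_{S^c}\|=o(\delta)$. In $\ell_p$ this error is $o(d^{1/p-1/2}\delta)=o(\kappa^{-1/q})$. Also $\|\widehat w_S\|_p\lesssim s^{1/p-1/2}=o(\kappa^{-1/q})$. By (E4), $\|\widehat w\|_p=(1+o(1))\sigma\kappa^{-1/q}$, which matches the lower bound (23). ∎

**Proof of Corollary 4.2.** Every interpolator satisfies $X(w-w^\star)=\xi$. By (E1) and (E3), its risk is at least $(1-o(1))\sigma^2n/d$.

For $s=1$, the condition $d\lesssim n^{2/p}$ is equivalent to $n_\star/n\lesssim n/d$. Thus $R\asymp n/d$ by (2). Also $t^2\asymp d^{2p-2}/n^p$, so Corollary 4.1 applies in the stated range of $d$.

For $p=4/3$ we have $q=4$, $m_4=3$, $m_6=15$ and $\kappa=(3+o(1))n^{-1/2}$. By (3), the squared bias is $(1+o(1))\pi\sigma^2\kappa/2$. The bulk term is $(15/9+o(1))\sigma^2n^{-1/2}$, and $t^2\asymp n^{-1/3}$. ∎
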